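# Optimal bias correction in conditional multivariate extremes with heterogeneous second order behaviour

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how far bias correction can improve the estimation of the conditional stable tail dependence function from independent observations. The bias may be a finite sum of mixtures of positive powers of the tail probability and of polynomially small remainders, each with its own smoothness in the covariate. This covers the usual third order expansion, its average over an omitted covariate that acts only on the dependence, and positively correlated Gaussian copulas. We assume that the covariate density is bounded away from zero and infinity, and that the unknown margins are smooth enough in the covariate. The minimax risk is then $n^{-\gamma+o(1)}$, where $\gamma$ is given by an obstacle problem for subharmonic functions on a half-plane. For rougher margins our upper and lower bounds need not match. We compute $\gamma$ in the main cases and, for infinitely smooth margins, characterize the rates attainable simultaneously over finitely many models.

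**Keywords:** Bias correction, conditional stable tail dependence function, minimax rate, obstacle problem, omitted covariates.

## 1 Introduction

The risk that several variables are large together is governed by their extremal dependence, which often changes with circumstances such as season or location. Let $Y=(Y^{(1)},\dots,Y^{(d)})$, $d\ge2$, be a response and $X\in\mathbb R^p$ a covariate. Suppose that the conditional survival functions $\overline F_j(\cdot|x)$ are continuous, and put $U^{(j)}:=\overline F_j(Y^{(j)}|X)$. The conditional stable tail dependence function $L(y|x)$ is the limit, as $u\downarrow0$, of

$$G(u,y|x):=u^{-1}\,\mathbb P\big(U^{(j)}\le uy_j\text{ for some }j\,\big|\,X=x\big).$$

Data only carry information on $G$ at positive levels $u$, so $G-L$ acts as a bias.

Without covariates, the empirical estimator of $L$ is due to Huang (1992); see Bücher *et al.* (2026) for recent finite sample theory. When the bias is $O(u^a)$, the best rate is $n^{-a/(2a+1)}$ (Drees and Huang, 1998), as for the tail index (Hall and Welsh, 1984). Fougères *et al.* (2015) and Beirlant *et al.* (2016) showed how to remove the leading bias term. Local estimators in the presence of covariates were studied by Gardes and Girard (2015) and Escobar-Bach *et al.* (2018).

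Our starting point is Escobar-Bach *et al.* (2020), who combined these two lines of work and proved weak convergence of a local bias-corrected estimator. They use a third order condition with indices $\rho,\rho'<0$. Up to a slowly varying factor in the remainder, it gives

$$G(u,y|x)=L(y|x)+M(y|x)\,u^{a}+O(u^\tau),\qquad a=-\rho,\quad\tau=-\rho-\rho'.\tag{1}$$

The regression context raises two questions that this theory leaves open. First, no analysis includes every relevant covariate, and (1) does not survive the omission of one. Suppose that (1) holds uniformly given $(X,Z)$, with $M$ bounded and an exponent $a(X,Z)$ in a compact set $E\subset(0,\infty)$. If $Z$ does not affect the margins, averaging over $Z$ gives

$$G(u,y|x)=L(y|x)+\int_Eu^z\,\nu(dz|x,y)+O(u^\tau)\tag{2}$$

for a signed measure $\nu$. The bias may now behave like $u^a/\log(1/u)$, which a negative $\rho'$ excludes. The Gaussian copula has such a logarithmic factor (Ledford and Tawn, 1997), and we show that it satisfies (2) when its correlation is positive. Can a bias of this kind still be corrected?

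Second, the bias has so far been estimated with the same bandwidth as $L$. What can be gained from its own smoothness in $x$?

We answer both questions with one theorem, which identifies the minimax exponent for any finite sum of bias terms of the two kinds in (2). Here are some consequences. We state them for a covariate density bounded above and below, margins that are infinitely smooth in $x$, and $L$ of Hölder smoothness $s$ in $x$. For $E=[a,\tau]$ with $a<\tau$, put

$$\omega=\frac2\pi\arccos\frac{\sin\{\pi/(4\tau+2)\}}{\sin\{\pi(2a+1)/(4\tau+2)\}}.\tag{3}$$

- If the bias terms are merely bounded in $x$, the exponent is $(2/\omega+p/s)^{-1}$. Since $2a/(2a+1)<\omega<2\tau/(2\tau+1)$, correction gains a power of $n$, but a smaller one than under (1). For a general $E$, mixing costs nothing if and only if $E\cap(0,\tau)$ has zero logarithmic capacity.
- If the bias terms are as smooth as $L$, the exponent is $\min\{\omega/2,\ s/(2s+p)\}$. One pays the larger of the costs of extrapolation and of localization, and they no longer add up.
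- If $\nu$ has smoothness $\sigma$ and the remainder is merely bounded, the exponent equals $\gamma_0=(2+1/\tau+p/s)^{-1}$, its value under (1), exactly when $\sigma\ge s(1-a/\tau)$ and $\omega/2\ge\gamma_0$.

Several ideas come from elsewhere. The link between minimax risk, moduli of continuity and duality is due to Donoho and Liu (1991) and Donoho (1994), and its use for adaptation to Cai and Low (2005). Polyanskiy and Wu (2019) evaluate such moduli by complex analysis. The closest relative of (3) that we know is the arcsine exponent of Brown and Grabovsky (2024) for the deterministic extrapolation of completely monotone functions. Telescoping over resolutions is familiar from estimation under mixed smoothness (Neumann, 2000) and from multilevel Monte Carlo (Giles, 2008). We build holomorphic functions from subharmonic ones by the method of Hörmander (1990) and Bombieri (1970).

Section 2 presents the estimators and the general results. Section 3 gives explicit rates and examples, and Section 4 contains the proofs.

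## 2 Estimators and convergence results

Let $(Y_i,X_i)$, $i=1,\dots,n$, be independent copies of $(Y,X)$. Fix a closed cube $\mathcal X\subset\mathbb R^p$ and a non-empty compact set $\mathcal Y\subset(0,1/2]^d$. The bound $1/2$ is harmless because $L$ is homogeneous. Fix also a constant $A\ge d$, large enough for Assumption $(\mathcal D)$ below to be satisfiable.

Write $H_\tau:=\{z\in\mathbb C:\operatorname{Re}z\ge\tau\}$. A *spectrum* $E$ is either a non-empty compact subset of $(0,\infty)$ or a half-plane $H_\tau$ with $\tau>0$. It defines a normed space $B(E)$ of real functions on $(0,1]$:

- If $E$ is compact, $B(E)$ consists of the mixtures $b(u)=\int_Eu^z\nu(dz)$, with $\nu$ a finite signed measure. The norm $\|b\|_E$ is the supremum of $\int\varphi\,d\nu$ over the 1-Lipschitz functions $\varphi:E\to[-1,1]$. It is at most the total variation of $\nu$.
- If $E=H_\tau$, $B(E)$ consists of the measurable $b$ with $\|b\|_E:=\sup_uu^{-\tau}|b(u)|<\infty$.

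In both cases $\sup|b|\le C_E\|b\|_E$.

A map $g$ from $\mathcal X$ to a normed space is *$0$-smooth* if $\|g(x)\|\le A$ for all $x$. It is *$\sigma$-smooth*, $\sigma>0$, if in addition each $x$ admits a polynomial $P_x$ of degree less than $\sigma$, with coefficients in that space, such that $\|g(x')-P_x(x')\|\le A\|x'-x\|^\sigma$ on $\mathcal X$.

A *model* $\mathfrak M$ consists of a number $s>0$ and of *layers* $(E_k,\sigma_k)$, $k=1,\dots,m$, where $E_k$ is a spectrum and $\sigma_k\ge0$.

**Assumption $(\mathcal L)$.** *For each $y\in\mathcal Y$, the map $x\mapsto L(y|x)$ is $s$-smooth.*

**Assumption $(\mathcal B)$.** *For $u\in(0,1]$, $y\in\mathcal Y$ and $x\in\mathcal X$,*
$$G(u,y|x)=L(y|x)+\sum_{k=1}^mb_k(u,y|x),$$
*where $x\mapsto b_k(\cdot,y|x)$ is a $\sigma_k$-smooth map into $B(E_k)$.*

**Assumption $(\mathcal D)$.** *On $\mathcal X$, the covariate has a density with values in $[1/A,A]$.*

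**Assumption $(\mathcal F_\eta)$.** *For each $j$ and $t$, either $\overline F_j(t|\cdot)$ vanishes identically on $\mathcal X$, or*
$$\|\log\overline F_j(t|\cdot)\|_{\eta}\le A\Big(1+\inf_{x\in\mathcal X}|\log\overline F_j(t|x)|\Big).$$

Here $\|\cdot\|_\eta$ is the usual Hölder norm of order $\eta>0$ on $\mathcal X$, based on derivatives up to order $\lceil\eta\rceil-1$. We write $\eta=\infty$ when the assumption holds for every finite $\eta$, with given constants $A_\eta\ge1$. This is the case for arbitrary continuous margins that do not depend on $x$, and for Pareto margins with a smooth positive tail index. No differentiability in $y$ is required.

Let $\mathcal P_\eta(\mathfrak M)$ be the set of laws satisfying the four assumptions. The *risk* of an estimator $\widetilde L$ over a class $\mathcal P$ is
$$\sup_{P\in\mathcal P}\mathbb E_P\sup_{x\in\mathcal X,\,y\in\mathcal Y}|\widetilde L(y|x)-L(y|x)|,$$
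with outer expectations where needed. Put $\beta:=\eta/(2\eta+p)$, and $\beta:=1/2$ if $\eta=\infty$.

### 2.1 Local estimation of $G$

Let $\eta<\infty$. Call $h=h_l:=2^{-l}$, $l\ge0$, *usable* if $nh^p\ge(\log n)^2$. Partition $\mathcal X$ into $h^{-p}$ congruent cubes, and fix a degree at least as large as $\eta$, $s$ and all $\sigma_k$. For a cube $Q$, let $\phi$ be the vector of monomials up to that degree, in the coordinates that map $Q$ onto $[0,1]^p$. For $x\in Q$, the least squares weights are

$$\ell_{i,h}(x):=\frac{\phi(x)^{\top}\Gamma_Q^{-1}\phi(X_i)}{nh^p}\,\mathbb 1_{\{X_i\in Q\}},\qquad\Gamma_Q:=\frac1{nh^p}\sum_{X_i\in Q}\phi(X_i)\phi(X_i)^{\top}.$$

They are set to zero if $\Gamma_Q$ is singular.

For $u\in[1/n,1]$, let $c(u)$ be the largest power of $1/2$ not exceeding $(nu)^{-1/(2\eta+p)}(\log n)^{-1/(\eta\wedge1)}$. Define

$$\widehat U_i^{(j)}(u):=\sum_{i'}\ell_{i',c(u)}(X_i)\,\mathbb 1_{\{Y_{i'}^{(j)}>Y_i^{(j)}\}},$$

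$$\widehat G_l(u,y|x):=\frac1u\sum_i\ell_{i,h_l}(x)\,\mathbb 1_{\{\widehat U_i^{(j)}(u)\le uy_j\text{ for some }j\}}.$$

We truncate $\widehat G_l$ to $[-\log n,\log n]$ and set it to zero for $u<1/n$. Finally, let

$$K:=(\log n)^{3+p/(\eta\wedge1)},\qquad e_l(u):=(nh_l^pu)^{-1/2}+(nu)^{-\beta}.$$

**Theorem 2.1** *Assume $(\mathcal D)$ and $(\mathcal F_\eta)$, with $\eta<\infty$. For $n$ beyond a threshold that does not depend on the law, with probability at least $1-1/n$,*
$$\Big|\widehat G_l(u,y|x)-\sum_i\ell_{i,h_l}(x)G(u,y|X_i)\Big|\le Ke_l(u)$$
*for all usable $h_l$ and all $u\in(0,1]$, $y\in\mathcal Y$, $x\in\mathcal X$.*

### 2.2 Extrapolation to $u=0$

Let $\Omega:=\{\operatorname{Re}z>-1/2\}$. For $\kappa\in[0,1/p]$, put
$$c_0:=(1-p\kappa)/2,\qquad c_k:=\sigma_k\kappa\quad(1\le k\le m).$$
At bandwidth $n^{-\kappa}$, the sampling error is of order $n^{-c_0}u^{-1/2}$ and the smoothing error of layer $k$ is of order $n^{-c_k}$.

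Call a subharmonic function $v$ on $\Omega$ *admissible* if

$$v\le c_0\ \text{ on }\Omega,\qquad v\le c_k\ \text{ on }E_k\ \ (1\le k\le m),\qquad v\le\beta\ \text{ on }\Omega\cap H_{-\beta}.\tag{4}$$

Define

$$V_\eta(\kappa):=\sup\{v(0):v\text{ admissible}\},\qquad\gamma_\eta(\mathfrak M):=\min_{0\le\kappa\le1/p}\max\{s\kappa,V_\eta(\kappa)\}.\tag{5}$$

For $\eta=\infty$ the last constraint in (4) is redundant, and we write $V$ and $\gamma$. We also set
$$\omega:=2V(0)=\sup\Big\{v(0):v\text{ subharmonic on }\Omega,\ v\le1,\ v\le0\text{ on }\bigcup_kE_k\Big\}.$$

These quantities have a classical interpretation, which the proofs do not use. Start a planar Brownian motion at $0$. It may be stopped on $E_k$ at price $c_k$, and it is stopped at price $c_0$ on reaching $\partial\Omega$. Then $V(\kappa)$ is the least expected price, and $\omega$ is the probability of reaching $\partial\Omega$ before $\bigcup_kE_k$.

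**Lemma 2.1** *(i) The function $V_\eta$ is concave and Lipschitz. The equation $V_\eta(\kappa)=s\kappa$ has a unique solution $\kappa^*\in(0,1/p)$, and*
$$\gamma_\eta=\min_{\kappa\le\kappa^*}V_\eta(\kappa)=\min\{V_\eta(0),s\kappa^*\}.$$
*(ii) We have $2\beta\gamma\le\gamma_\eta\le\gamma$. If $\beta\omega\ge\gamma$, then $\gamma_\eta=\gamma$.*

The next theorem determines how large a constant can be hidden by bias terms of given sizes.

**Theorem 2.2** *Let $n\ge2$ and $\kappa\in[0,1/p]$.*

*(i) Let $\eta<\infty$ and $\varepsilon>0$. Suppose that $|\lambda|\le1$, that $\|b_k\|_{E_k}\le n^{-c_k}$ for all $k$, and that*
$$\Big|\lambda+\sum_kb_k(u)\Big|\le n^{-c_0}u^{-1/2}+(nu)^{-\beta},\qquad0<u\le1.$$
*Then $|\lambda|\le Cn^{-V_\eta(\kappa)+\varepsilon}$, where $C$ depends only on $\mathfrak M$, $p$, $\eta$ and $\varepsilon$.*

*(ii) There exist $b_k$ with $\|b_k\|_{E_k}\le n^{-c_k}$ such that*
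$$\Big\|\tfrac13n^{-V(\kappa)}+\sum_kb_k\Big\|_{L^2(0,1)}\le n^{-c_0}.$$
*For compact $E_k$, the bound $n^{-c_k}$ holds even in total variation.*

### 2.3 The bias-corrected estimator

Fix $(x,y)$. Call $\lambda\in[0,d]$ *compatible with $\mathfrak M$* if there exist numbers $\lambda_l$ and functions $b_{l,k}\in B(E_k)$, with $b_{-1,k}=0$, such that for all usable $h_l$, all $k$ and all $u\in(0,1]$,

$$\begin{gathered}|\lambda_l-\lambda|\le Kh_l^s,\qquad\|b_{l,k}-b_{l-1,k}\|_{E_k}\le Kh_l^{\sigma_k},\\ \Big|\widehat G_l(u,y|x)-\lambda_l-\sum_kb_{l,k}(u)\Big|\le Ke_l(u).\end{gathered}\tag{6}$$

Thus the bias is fitted on wide windows, and narrow windows only supply small adjustments. The constraints are convex, so the compatible values form an interval $I(y|x)$. Our estimator $\overline L(y|x)$ is its midpoint, or $0$ if the interval is empty.

**Theorem 2.3** *Let $\mathfrak M$ be any model.*

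*(i) Let $\eta<\infty$. The intervals $I(y|x)$ have length at most $n^{-\gamma_\eta+o(1)}$, uniformly in $x$, $y$ and the data. For large $n$ and every law in $\mathcal P_\eta(\mathfrak M)$, with probability at least $1-1/n$ they contain $L(y|x)$ for all $(x,y)\in\mathcal X\times\mathcal Y$. The risk of $\overline L$ over $\mathcal P_\eta(\mathfrak M)$ is at most $n^{-\gamma_\eta+o(1)}$.*

*(ii) Let $\eta\le\infty$, $x_0\in\mathcal X$ and $y\in\mathcal Y$. There is $C>0$ such that every estimator $T$ satisfies*
$$\sup_{P\in\mathcal P_\eta(\mathfrak M)}\mathbb E_P|T-L(y|x_0)|\ge n^{-\gamma}/C,\qquad n\ge2.$$
*This remains true when the margins and the law of $X$ are known.*

*(iii) If $\eta=\infty$, or if $\eta\omega/(2\eta+p)\ge\gamma$, the minimax risk over $\mathcal P_\eta(\mathfrak M)$ is $n^{-\gamma+o(1)}$.*

We do not claim that $\gamma_\eta$ is optimal when it is smaller than $\gamma$. Nor do we identify the factor $n^{o(1)}$ or a limit law.

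### 2.4 Adaptation

Let $\mathfrak M\oplus\mathfrak M'$ be the model with smoothness $s\wedge s'$ and all the layers of both models. Given $\mathfrak M_1,\dots,\mathfrak M_J$, call a vector $(g_1,\dots,g_J)$ of positive numbers *attainable* if, for each $\varepsilon>0$, a single estimator has risk $O(n^{-g_j+\varepsilon})$ over $\mathcal P_\eta(\mathfrak M_j)$ for every $j$.

**Theorem 2.4** *The vector $(g_1,\dots,g_J)$ is attainable if*
$$g_j\wedge g_{j'}\le\gamma_\eta(\mathfrak M_j\oplus\mathfrak M_{j'})\quad\text{for all }j,j'.$$
*The same condition with $\gamma$ in place of $\gamma_\eta$ is necessary. For $\eta=\infty$ the condition is therefore necessary and sufficient.*

For instance, let $\eta=\infty$ and let the models differ only in the left endpoint of one spectrum $[a_j,\tau]$. Then $\gamma(\mathfrak M_j\oplus\mathfrak M_{j'})=\gamma(\mathfrak M_j)\wedge\gamma(\mathfrak M_{j'})$, so all the optimal exponents are attainable together.

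## 3 Explicit rates and examples

We first take a common smoothness for all layers. Recall that a Borel set is polar when it has zero logarithmic capacity.

**Corollary 3.1** *If $\sigma_k=\sigma\le s$ for all $k$, then*
$$\gamma=\min\Big\{\frac\omega2,\ \frac{s\omega}{p\omega+2s-2\sigma(1-\omega)}\Big\}.$$
*Suppose that the spectra are a compact set $E$ and $H_\tau$. Then $\omega\le2\tau/(2\tau+1)$, with equality if and only if $E\cap(0,\tau)$ is polar. For $E=[a,\tau]$, $\omega$ is given by (3).*

The cases $\sigma=0$ and $\sigma=s$ give the first two consequences listed in the introduction.

In Escobar-Bach *et al.* (2020), the second order term is Hölder in $x$, while the third order term is only continuous. The analogous model under (2) has layers of unequal smoothness, and it displays a threshold.

**Corollary 3.2** *Let the layers be $([a,\tau],\sigma)$ and $(H_\tau,0)$, with $a<\tau$, and put $\gamma_0:=(2+1/\tau+p/s)^{-1}$. Then $\gamma\le\gamma_0$. Equality holds if and only if $\sigma\ge s(1-a/\tau)$ and $\omega/2\ge\gamma_0$.*

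An exponent that varies continuously with the *observed* covariate costs nothing.

**Corollary 3.3** *Let $0<a_0<\tau$ and $0\le\sigma\le s$. Consider the laws satisfying $(\mathcal D)$, $(\mathcal F_\eta)$, $(\mathcal L)$ and*
$$G(u,y|x)=L(y|x)+M(y|x)\,u^{a(x)}+b(u,y|x).$$
*Here $|M|\le A$, the unknown function $a:\mathcal X\to[a_0,\tau]$ has a given modulus of continuity, and $b$ is $\sigma$-smooth in $B(H_\tau)$. Put*
$$\gamma^\circ:=\min\Big\{\frac\tau{2\tau+1},\ \Big(2+\frac ps+\frac{1-\sigma/s}\tau\Big)^{-1}\Big\}.$$
*If $2+1/\tau+p/\eta\le1/\gamma^\circ$, the minimax risk over this class is $n^{-\gamma^\circ+o(1)}$.*

The condition on $\eta$ always holds for $\eta=\infty$, and it reads $\eta\ge s$ when $\sigma=0$. The function $M$ may vanish or be discontinuous in $x$.

Smoothness of the remainder is common. In the Archimax model considered by Escobar-Bach *et al.* (2020), $G=\Lambda/(1+u\Lambda)$, where $\Lambda$ is $L(\cdot|x)$ evaluated at the point with coordinates $y_j/(1-uy_j)$. If $L$ is infinitely differentiable on $(0,\infty)^2\times\mathcal X$, Taylor's formula in $u$ gives $a=1$, $\tau=2$ and any $\sigma$, for $A$ large enough.

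The table gives the minimax exponents for $p=s=1$, $\eta=\infty$, $a=1/2$ and $\tau=1$.

| Bias | Smoothness of the bias in $x$ | $\gamma$ |
|---|---|---|
| $O(u^{1/2})$ | bounded | $1/5$ |
| mixture on $[1/2,1]$, plus $O(u)$ | both bounded | $0.233\ldots$ |
| mixture on $[1/2,1]$, plus $O(u)$ | mixture $1/2$-smooth, remainder bounded | $1/4$ |
| $Mu^{1/2}+O(u)$ | both bounded | $1/4$ |
| mixture on $[1/2,1]$, plus $O(u)$ | both Lipschitz | $0.304\ldots$ |
| $Mu^{1/2}+O(u)$ | both Lipschitz | $1/3$ |

Mixtures also arise when no covariate has been omitted.

**Proposition 3.1** *Let $d=2$, and let the conditional copula be Gaussian with correlation $\theta(x)\in[\theta_1,\theta_2]\subset(0,1)$. Put $a:=(1-\theta_2)/(1+\theta_2)$. For every $\tau\ge1$ and $A$ large enough, $(\mathcal B)$ holds with the layers $([a,\tau],0)$ and $(H_\tau,0)$.*

As $\tau\to\infty$, formula (3) gives $\omega/2\to\pi^{-1}\arccos\{1/(2a+1)\}$. For $\theta_2=0.8$ this limit is about $0.195$, whereas $a/(2a+1)$ is about $0.091$.

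## 4 Proofs

The letter $C$ denotes constants that do not depend on $n$ or on the law. We use standard facts on subharmonic functions from Ransford (1995). In particular, the maximum principle holds in a strip or a slit strip for subharmonic functions that are bounded above.

### 4.1 Proof of Theorem 2.1

*The weights.* There are at most $2n$ cubes with usable $h$. By $(\mathcal D)$, the eigenvalues of $\mathbb E\Gamma_Q$ lie in $[1/C,C]$. Apply Bernstein's inequality to the entries. Outside an event of probability $O(ne^{-(\log n)^2/C})$, the same bounds then hold for every $\Gamma_Q$, with a larger $C$. Hence

$$\#\{i:X_i\in Q\}\le Cnh^p,\qquad|\ell_{i,h}(x)|\le\frac C{nh^p},\qquad\sum_i\ell_{i,h}(x)P(X_i)=P(x)\tag{7}$$

for all polynomials $P$ up to the chosen degree.

*Concentration.* Condition on the covariates. Consider the events $B_i=\{Y_i^{(j)}>t\}$, $t\in\mathbb R$, and $B_i=\{U_i^{(j)}\le t_j\text{ for some }j\}$, $t\in[0,1]^d$. Write $\pi_i:=\mathbb P(B_i|X_i)$. With probability $1-O(n^{-2})$,

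$$\Big\|\sum_{X_i\in Q}\phi(X_i)(\mathbb 1_{B_i}-\pi_i)\Big\|\le C\Big\{\Big(\log n\sum_{X_i\in Q}\pi_i\Big)^{1/2}+\log n\Big\}\tag{8}$$

for all these events and all cubes. Indeed, Bernstein's inequality gives (8) on a grid of $n^{O(1)}$ values of $t$. By continuity of the margins, the grid can be chosen so that each event lies between two grid events whose sums $\sum\pi_i$ differ by at most one. The entries of $\phi$ lie in $[0,1]$, so monotonicity extends the bound to all $t$.

*The margins.* Fix $u\ge1/n$ and $c=c(u)$, which is usable for large $n$. Let $x$ lie in a cube $Q$ of the corresponding partition.

Suppose first that $\overline F_j(t|\cdot)\ge1/n$ somewhere on $Q$. Then $(\mathcal F_\eta)$ bounds the Hölder norm of its logarithm by $C\log n$. Since $c^{\eta\wedge1}\log n\le1$, its values on $Q$ are within a constant factor of each other. Its Taylor remainder at $x$ is therefore at most $C\overline F_j(t|x)(\log n)^{\lceil\eta\rceil}c^\eta$ on $Q$. In the remaining case, $\overline F_j(t|\cdot)<1/n$ throughout $Q$.

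In both cases, (7) and (8) give

$$\frac{\big|\sum_i\ell_{i,c}(x)\mathbb 1_{\{Y_i^{(j)}>t\}}-\overline F_j(t|x)\big|}{\overline F_j(t|x)\vee u}\le C\Big\{(\log n)^{\lceil\eta\rceil}c^\eta+\sqrt{\frac{\log n}{nc^pu}}+\frac{\log n}{nc^pu}\Big\}\le\delta,$$

where $\delta:=C(\log n)^{1+p/(\eta\wedge1)}(nu)^{-\beta}$. This bound is uniform in $(t,x)$, so
$$|\widehat U_i^{(j)}(u)-U_i^{(j)}|\le\delta\,(U_i^{(j)}\vee u).$$

*Conclusion.* Suppose that $\delta\le1/2$ and $nh_l^pu\ge1$. If $U_i^{(j)}>u$, then $\widehat U_i^{(j)}(u)>u/2\ge uy_j$. Thus replacing $\widehat U_i$ by $U_i$ changes the $i$th indicator in $\widehat G_l$ only if $|U_i^{(j)}-uy_j|\le\delta u$ for some $j$. By (8) for the constant monomial, the number of such indices in a cube is at most
$$C\{nh_l^p\delta u+(nh_l^pu\log n)^{1/2}+\log n\}.$$
Applying (7) and (8) once more, the error before truncation is at most $C\{\delta+(nh_l^pu)^{-1/2}\log n\}\le Ke_l(u)$. The target is bounded by $C$, so truncation does not increase the error for large $n$.

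If $\delta>1/2$ or $nh_l^pu<1$, which includes the case $u<1/n$, the error is at most $2\log n\le Ke_l(u)$. ∎

### 4.2 Proof of Lemma 2.1

(i) The bounds in (4) are affine in $\kappa$. Taking convex combinations of admissible functions proves concavity, and subtracting constants proves the Lipschitz property.

Clearly $V_\eta(1/p)=0$. If $a>0$ is such that every $E_k$ lies in $H_a$, then $\beta(a-\operatorname{Re}z)_+/(a+1/2)$ is admissible at $\kappa=0$. Hence $V_\eta(0)>0$. The concave function $V_\eta(\kappa)-s\kappa$ therefore has a unique zero $\kappa^*$, and it is positive before $\kappa^*$ and negative after. The formulas follow, since a concave function on $[0,\kappa^*]$ attains its minimum at an endpoint.

(ii) If $v$ is admissible for $\eta=\infty$, then $2\beta v$ is admissible for $\eta$. Hence $2\beta V\le V_\eta\le V$, which gives the inequalities.

Now let $\eta<\infty$ and $\beta\omega\ge\gamma$, and let $\kappa^*$ solve $V(\kappa)=s\kappa$. Since $\gamma<\omega/2=V(0)$, we have
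$$\gamma=V(\kappa^*)\ge c_0(\kappa^*)\,\omega.$$
Thus $c_0(\kappa^*)\le\beta$, and so $V_\eta(\kappa^*)=V(\kappa^*)$. Also $V_\eta(0)\ge\beta\omega\ge\gamma$. Part (i) gives $\gamma_\eta=\gamma$. ∎

### 4.3 Proof of Theorem 2.2

We use the one-variable case of Hörmander (1990, Theorem 4.4.2). If $\varphi$ is subharmonic on an open set $\Omega\subset\mathbb C$ and $\int_\Omega|g|^2e^{-\varphi}<\infty$, then $\bar\partial\Psi=g$ has a solution with

$$\int_\Omega|\Psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int_\Omega|g|^2e^{-\varphi}.\tag{9}$$

**Part (i).** It suffices to treat a fixed $\kappa$ and to obtain the bound with a fixed multiple of $\varepsilon$. Indeed, if $|\kappa-\kappa'|\le\varepsilon$, the hypotheses at $\kappa$ imply those at $\kappa'$ after $\lambda$ and the $b_k$ are multiplied by $n^{-B\varepsilon}$, where $B:=\max(p/2,\sigma_1,\dots,\sigma_m)$. Since $V_\eta$ is Lipschitz, a finite grid of values $\kappa'$ gives uniformity.

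*Step 1: choice of $v$.* Take an admissible $v$ with $v(0)\ge V_\eta(\kappa)-\varepsilon$. Replacing it by $v\vee0$, we may assume that it is bounded.

Let $D$ be an open disc centered at $0$ whose closure lies in $H_{-\beta}$ and meets no $E_k$. Replace $v$ in $D$ by the Poisson integral of its boundary values. This preserves admissibility and does not decrease $v(0)$. We can then write $v=\operatorname{Re}F$ on $D$, with $F$ holomorphic and $F(0)=v(0)$.

Choose $r>0$ with $r<\min\{\varepsilon,(1/2-\beta)/2\}$, so small that

- $v\le c_k+\varepsilon$ within distance $2r$ of $E_k$;
- $v\le\beta+\varepsilon$ within distance $2r$ of $H_{-\beta}$.

For a compact $E_k$ this is possible by upper semicontinuity. For a half-plane it follows from the maximum principle: in the strip between that half-plane and $\partial\Omega$, $v$ lies below the affine interpolation of its two bounds.

*Step 2: a holomorphic function bounded essentially by $n^v$.* Let $\chi$ be smooth, compactly supported in $D$, and equal to one near $0$. Apply (9) with $\varphi=2v\log n$ and $g=n^F\bar\partial\chi/z$. The right-hand side equals $\int|\bar\partial\chi/z|^2$, which does not depend on $n$.

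The solution $\Psi$ is holomorphic near $0$. Hence $W_0:=\chi n^F-z\Psi$ is holomorphic on $\Omega$, with $W_0(0)=n^{v(0)}$ and
$$\int_\Omega|W_0|^2\,n^{-2v}(1+|z|^2)^{-3}\le C.$$
Put $W:=W_0/(1+z)^5$. The mean value inequality on discs of radius $r$ gives

$$|W(z)|\le C(1+|z|)^{-2}\,n^{\sup_{|\zeta-z|<r}v(\zeta)},\qquad\operatorname{Re}z\ge-\tfrac12+r.\tag{10}$$

*Step 3: weights on the levels.* Define
$$w(u):=\frac1{2\pi i}\int_{\operatorname{Re}z=\alpha}W(z)\,u^{-z-1}\,dz.$$
By (10) and Cauchy's theorem, this does not depend on $\alpha\ge-1/2+r$. Letting $\alpha\to\infty$ shows that $w(u)=0$ for $u>1$. The choices $\alpha=-1/2+r$, $\alpha=-\beta-r$ and, when $E_k=H_\tau$, $\alpha=\tau-r$ give

$$|w(u)|\le Cn^{c_0}u^{-1/2-r},\qquad|w(u)|\le Cn^{\beta+\varepsilon}u^{\beta+r-1},\qquad|w(u)|\le Cn^{c_k+\varepsilon}u^{-\tau+r-1}.\tag{11}$$

By Fourier inversion in $\log u$, we have $\int_0^1u^zw(u)\,du=W(z)$ for $\operatorname{Re}z>-1/2+r$.

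*Step 4: the bound.* With $\psi:=\lambda+\sum_kb_k$,
$$\lambda\,n^{v(0)}=\int_0^1w\psi-\sum_k\int_0^1wb_k.$$
Since $|\psi|\le C$ and $4r<1$, the hypothesis implies
$$|\psi(u)|\le C(n^{-c_0}u^{-1/2})^{1-4r}+(nu)^{-\beta}.$$
The first two bounds in (11) then give $\int|w\psi|\le C(n^{2r}+n^\varepsilon)$.

If $E_k=H_\tau$, the third bound gives $\int|wb_k|\le Cn^\varepsilon$. If $E_k$ is compact, then $\int wb_k=\int W\,d\nu_k$. By (10), $|W|\le Cn^{c_k+\varepsilon}$ within distance $r$ of $E_k$. By Cauchy's estimate, the Lipschitz constant of $W$ on $E_k$ satisfies the same bound. Hence again $|\int wb_k|\le Cn^\varepsilon$.

Altogether, $|\lambda|\le Cn^{-V_\eta(\kappa)+3\varepsilon}$.

**Part (ii).** Let $\mathcal K\subset L^2(0,1)$ be the set of functions $e+\sum_kb_k$, with $\|e\|_2\le n^{-c_0}$ and the $b_k$ bounded as in the statement, in total variation for compact spectra. This set is convex and symmetric, and has non-empty interior. We must show that it contains the constant $\lambda:=n^{-V(\kappa)}/3$.

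Suppose that it does not. By the Hahn–Banach theorem, there is $w\in L^2(0,1)$ with
$$\lambda\int_0^1w\ \ge\ \sup_{g\in\mathcal K}\int_0^1wg=1.$$
Put $W(z):=\int_0^1u^zw(u)\,du$ for $z\in\Omega$. Then $W(0)\ge1/\lambda$, $\|w\|_2\le n^{c_0}$, and $|W|\le n^{c_k}$ on $E_k$. For compact $E_k$, the last bound follows by testing against point masses. For $E_k=H_\tau$, it follows from $\int u^\tau|w|\le n^{c_k}$.

By the Paley–Wiener theorem, $W$ belongs to the Hardy space $H^2(\Omega)$, and $\int_{\partial\Omega}|W|^2=2\pi\|w\|_2^2$. So $n^{-2c_0}|W|^2$ is bounded above by the Poisson integral $\Pi$ of its boundary values. The Poisson kernel at $0$ is at most $2/\pi$, whence $\Pi(0)\le4$.

The function $-\log(1+\Pi)$ is a convex function of a harmonic function, so it is subharmonic. Therefore
$$v:=\frac{\log|W|-\frac12\log(1+\Pi)}{\log n}$$
is admissible for $\eta=\infty$. But
$$v(0)\ge V(\kappa)+\frac{\log(3/\sqrt5)}{\log n}>V(\kappa),$$
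which is a contradiction. ∎

### 4.4 Proof of Theorem 2.3

We prove both bounds for a pair of models $\mathfrak M,\mathfrak M'$, as Theorem 2.4 will require. Assume that $s\le s'$. In this subsection $V_\eta$, $\kappa^*$, $\gamma_\eta$, $V$ and $\gamma$ refer to $\mathfrak M\oplus\mathfrak M'$. When $\mathfrak M'=\mathfrak M$, they coincide with those of $\mathfrak M$.

*Compatible values are close.* Let $\lambda$ be compatible with $\mathfrak M$ and $\lambda'$ with $\mathfrak M'$. Put $\Delta_l:=\lambda_l-\lambda'_l$ and $\Delta_{-1}:=0$. Subtract the last constraints in (6) for the two models, and then for the levels $l$ and $l-1$. Since $e_{l-1}\le e_l$,

$$\Big|\Delta_l-\Delta_{l-1}+\sum_k(b_{l,k}-b_{l-1,k})(u)-\sum_k(b'_{l,k}-b'_{l-1,k})(u)\Big|\le4Ke_l(u).$$

Also $|\Delta_l-\Delta_{l-1}|\le8K$ for large $n$. Write $h_l=n^{-\kappa_l}$. After division by $8K$, Theorem 2.2(i) applies and gives
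$$|\Delta_l-\Delta_{l-1}|\le CKn^{-V_\eta(\kappa_l)+\varepsilon}.$$

Let $l^*$ be the largest $l$ with $\kappa_l\le\kappa^*$. Since $\kappa^*<1/p$, the bandwidth $h_{l^*}$ is usable for large $n$. Summing over $l\le l^*$ and using Lemma 2.1(i), we obtain, for every $\varepsilon>0$,

$$|\lambda-\lambda'|\le2Kh_{l^*}^s+|\Delta_{l^*}|\le CK(\log n)\,n^{-\gamma_\eta+\varepsilon}.\tag{12}$$

*The true value is compatible.* Take a law in $\mathcal P_\eta(\mathfrak M)$, and work on the event where (7) and (8) hold. Choose
$$\lambda=L(y|x),\qquad\lambda_l=\sum_i\ell_{i,h_l}(x)L(y|X_i),\qquad b_{l,k}=\sum_i\ell_{i,h_l}(x)\,b_k(\cdot,y|X_i).$$
By (7), $(\mathcal L)$ and $(\mathcal B)$,
$$|\lambda_l-\lambda|\le Ch_l^s,\qquad\|b_{l,k}-b_k(\cdot,y|x)\|_{E_k}\le Ch_l^{\sigma_k}.$$
This gives the first two constraints in (6) for large $n$, and Theorem 2.1 gives the third. The exceptional event adds at most $d/n$ to the risk. Together with (12), this proves (i).

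*A family of laws.* Fix a law of $X$ satisfying $(\mathcal D)$. Let $\psi(r,x)$ be measurable, bounded by $1/4$ in absolute value, and zero for $x\notin\mathcal X$. Let $R$ be uniform on $(0,1)$ and $\xi$ uniform on $\{0,1\}$, with $X,R,\xi$ independent. Given these variables, let $\xi'=\xi$ with probability $1/2+\psi(R,X)$, and $\xi'=1-\xi$ otherwise. Put

$$U^{(1)}=\frac{\xi+R}2,\qquad U^{(2)}=\dots=U^{(d)}=\frac{\xi'+R}2,\qquad Y^{(j)}=1/U^{(j)}.$$

Given $(X,R)$, both $\xi$ and $\xi'$ are uniform. The conditional margins are therefore unit Pareto for every $\psi$. With $y':=\max_{j\ge2}y_j$ and $y_*:=y_1\wedge y'$, inclusion–exclusion gives

$$G(u,y|x)=y_1+y'-\frac{y_*}2-\frac1{2u}\int_0^{2uy_*}\psi(r,x)\,dr.\tag{13}$$

The integral operator in (13) sends $r^z$ to $y_*(2y_*)^zu^z/(1+z)$. Since $2y_*\le1$, it does not increase the total variation of a mixture, nor the norm in $B(H_\tau)$.

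*Two hypotheses.* Choose $\kappa$ with $\gamma=\max\{s\kappa,V(\kappa)\}$, and put $h:=n^{-\kappa}$. Multiply the functions of Theorem 2.2(ii) by $\delta n^{V(\kappa)-\gamma}\le\delta$, where $\delta>0$ is a small constant. This yields
$$\lambda=\delta n^{-\gamma}/3\le\delta h^s,$$
together with functions $b_k$ for the layers of $\mathfrak M$ and $b'_k$ for those of $\mathfrak M'$. Their sizes are at most $\delta h^{\sigma_k}$ and $\delta h^{\sigma'_k}$, and
$$\Big\|\lambda+\sum_kb_k+\sum_kb'_k\Big\|_2^2\le\frac{\delta^2}{nh^p}.$$

Let $\chi:\mathbb R^p\to[0,1]$ be smooth and compactly supported, with $\chi(0)=1$. For $x\in\mathcal X$, set
$$\psi(r,x)=\chi\Big(\frac{x-x_0}h\Big)\Big\{\lambda+\sum_kb_k(r)\Big\},\qquad\psi'(r,x)=-\chi\Big(\frac{x-x_0}h\Big)\sum_kb'_k(r).$$

The Hölder norm of order $\sigma$ of the rescaled bump is $O(h^{-\sigma})$. For small $\delta$, both functions are bounded by $1/4$, and (13) shows that the associated laws satisfy $P\in\mathcal P_\eta(\mathfrak M)$ and $P'\in\mathcal P_\eta(\mathfrak M')$. Their values of $L(y|x_0)$ differ by $y_*\lambda$.

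The two constructions differ only in the conditional law of $\xi'$. The Kullback–Leibler divergence between the samples is therefore at most
$$Cn\int_{\mathcal X}\int_0^1(\psi-\psi')^2\,dr\,dx\le C\delta^2.$$
For small $\delta$, Pinsker's inequality bounds their total variation distance by $1/2$. Hence every estimator $T$ satisfies

$$\mathbb E_P|T-L_P(y|x_0)|+\mathbb E_{P'}|T-L_{P'}(y|x_0)|\ge y_*\delta\,n^{-\gamma}/6.\tag{14}$$

This proves (ii).

Part (iii) follows from (i), (ii) and Lemma 2.1(ii). For $\eta=\infty$, apply (i) with arbitrarily large finite $\eta$ and use $\gamma_\eta\to\gamma$. ∎

### 4.5 Proof of Theorem 2.4

Necessity follows from (14).

For sufficiency, let $\eta<\infty$ and use one polynomial degree for all the models. At each $(x,y)$, among the models that have a compatible value, select one with the largest $g_{j'}$, and return the midpoint of its interval. Return $0$ if there is no such model.

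Under a law in $\mathcal P_\eta(\mathfrak M_j)$, with probability at least $1-1/n$ the true value is compatible with $\mathfrak M_j$ at every $(x,y)$. The selected index then satisfies $g_{j'}\ge g_j$, so that $\gamma_\eta(\mathfrak M_j\oplus\mathfrak M_{j'})\ge g_j$. Now apply (12).

For $\eta=\infty$, apply this argument to $(g_j-\varepsilon/2)_j$ with a large finite $\eta$. ∎

### 4.6 Proof of Corollary 3.1

When $\sigma\kappa\le c_0$, an affine change of $v$ gives $V(\kappa)=(1-\omega)\sigma\kappa+\omega c_0$. Equating this expression to $s\kappa$ gives
$$\kappa=\frac{\omega}{p\omega+2s-2\sigma(1-\omega)}.$$
At this point $\omega(c_0-\sigma\kappa)=(s-\sigma)\kappa\ge0$, so the expression is valid there and the point is $\kappa^*$. Lemma 2.1(i) gives the formula for $\gamma$.

By the maximum principle, every $v$ in the definition of $\omega$ lies below
$$v_0(z):=\frac{(\tau-\operatorname{Re}z)_+}{\tau+1/2}.$$
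Hence $\omega\le2\tau/(2\tau+1)$. For $e>0$, define

$$g_e(z):=\log\Big|\frac{z-e}{z+1+e}\Big|,\tag{15}$$

which is subharmonic and negative on $\Omega$.

If $E\cap(0,\tau]$ is empty, $v_0$ attains the bound. If it is non-empty and polar, Evans' theorem provides a probability measure $\mu$ on this compact set such that $\int g_e\,\mu(de)=-\infty$ on it. The integral is finite at $0$. The functions $v_0+\varepsilon\int g_e\,\mu(de)$, with $\varepsilon\downarrow0$, give equality.

If $E\cap(0,\tau)$ is not polar, it contains a compact non-polar set $E'$, on which $v_0\ge\delta$ for some $\delta>0$. The function $v_0-v$ is non-negative and superharmonic in the strip $-1/2<\operatorname{Re}z<\tau$, and it is at least $\delta$ on $E'$. So $v_0(0)-v(0)$ is at least $\delta$ times the harmonic measure of $E'$ at $0$ in the strip minus $E'$. This number is positive and does not depend on $v$, so the inequality is strict.

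Finally, let $E=[a,\tau]$. The sine maps $\{0<\operatorname{Re}z<\pi/2\}$ conformally onto the right half-plane minus $[1,\infty)$. Therefore
$$\zeta(z):=\frac{\sin\{\pi(z+1/2)/(2\tau+1)\}}{\sin\{\pi(a+1/2)/(2\tau+1)\}}$$
maps our strip, slit along $[a,\tau]$, onto that same domain. The bounded harmonic function $1-(2/\pi)\operatorname{Re}\arcsin\zeta(z)$ equals one on $\partial\Omega$ and zero on the rest of the boundary. Extended by zero, it is subharmonic on $\Omega$. By the maximum principle it dominates every $v$ in the definition of $\omega$. Its value at $0$ is (3). ∎

### 4.7 Proof of Corollary 3.2

At $\kappa_0:=\gamma_0/s$ we have $c_0=\gamma_0\{1+1/(2\tau)\}$. Every admissible $v$ therefore lies below $v_0(z):=\gamma_0(1-\operatorname{Re}z/\tau)_+$. Thus $V(\kappa_0)\le s\kappa_0$, and $\kappa^*\le\kappa_0$.

The function $v_0$ is admissible if and only if $v_0(a)\le\sigma\kappa_0$, that is, $\sigma\ge s(1-a/\tau)$. In that case $\kappa^*=\kappa_0$.

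Otherwise $v_0-v\ge\delta>0$ on an interval to the right of $a$, where neither $\delta$ nor the interval depends on $v$. The harmonic measure argument of Section 4.6 then gives $V(\kappa_0)<\gamma_0$, so $\kappa^*<\kappa_0$.

The result follows from $\gamma=\min\{\omega/2,s\kappa^*\}$. ∎

### 4.8 Proof of Corollary 3.3

Let $\mathfrak M^\circ$ have the single layer $(H_\tau,\sigma)$. For this model $\omega=2\tau/(2\tau+1)$, so $\gamma(\mathfrak M^\circ)=\gamma^\circ$ by Corollary 3.1. Taking $M=0$ gives the lower bound.

We next check that $\gamma_\eta(\mathfrak M^\circ)=\gamma^\circ$. For a given $\kappa$, let $g:=\min\{V(\kappa),\gamma^\circ\}$. The hypothesis on $\eta$ says that $\gamma^\circ(1+\beta/\tau)\le\beta$. If $g\le\sigma\kappa$, the constant $g$ is admissible. Otherwise, consider
$$v(z):=\sigma\kappa+(g-\sigma\kappa)(1-\operatorname{Re}z/\tau)_+.$$
This function is at most $c_0$ on $\Omega$, because $g\le V(\kappa)=(1-\omega)\sigma\kappa+\omega c_0$. It is at most $g(1+\beta/\tau)\le\beta$ on $H_{-\beta}$. So it is admissible. In both cases $V_\eta(\kappa)\ge g$, and (5) gives the claim.

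Now fix $\delta\in(0,1)$. Let $\mathfrak M_j$ be $\mathfrak M^\circ$ with the extra layer $([a_j,a_j+\delta],0)$, where $a_j:=a_0+j\delta/2\le\tau$. Cut $\mathcal X$ into finitely many cubes on which $a(\cdot)$ oscillates by at most $\delta/2$. On each cube, the law belongs to one of the models $\mathfrak M_j$.

Let $v$ be admissible for $\mathfrak M^\circ$. We have $v\le1/2$, and the function in (15) satisfies $g_e\le\log\delta$ on $[e,e+\delta]$. Hence
$$v+\frac{g_{a_j}+g_{a_{j'}}}{2\log(1/\delta)}$$
is admissible for $\mathfrak M_j\oplus\mathfrak M_{j'}$. Evaluating it at $0$ gives
$$\gamma_\eta(\mathfrak M_j\oplus\mathfrak M_{j'})\ge\gamma^\circ-\frac{\log(1+1/a_0)}{\log(1/\delta)}.$$
Apply Theorem 2.4 on each cube, and let $\delta\downarrow0$. ∎

### 4.9 Proof of Proposition 3.1

All bounds below are uniform in $\theta\in[\theta_1,\theta_2]$ and $y\in\mathcal Y$. Let $\overline\Phi$ be the standard normal survival function. Put $t:=\log(1/u)$, $q(t):=\overline\Phi^{-1}(e^{-t})$ and $q_j:=q(t-\log y_j)$. Then $G=y_1+y_2-e^tP(t)$, where

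$$P(t)=\varphi_\theta(\mathbf q)\int_{\mathbb R_+^2}\exp\big(-\mathbf r^\top\Sigma^{-1}\mathbf q-\tfrac12\mathbf r^\top\Sigma^{-1}\mathbf r\big)\,d\mathbf r.\tag{16}$$

Here $\mathbf q=(q_1,q_2)$, and $\varphi_\theta$ is the centered normal density with correlation matrix $\Sigma$.

*Continuation of $q$.* Integration by parts gives
$$\sqrt{2\pi}\,ze^{z^2/2}\,\overline\Phi(z)=1-\int_0^\infty re^{-zr-r^2/2}\,dr=1+O\{(\operatorname{Re}z)^{-2}\}.$$
So $-\log\overline\Phi(\sqrt{2\zeta})=\zeta+\frac12\log\zeta+O(1)$ is holomorphic for large $|\zeta|$ with $|\arg\zeta|<7\pi/8$. Apply Rouché's theorem on the circle $|\zeta-t|=\log|t|$. It shows that $q$ extends holomorphically to large $|t|$ with $|\arg t|<3\pi/4$, and that
$$q(t)^2=2t-\log t+O(1).$$

*Size of $P$.* Work on the sector $|\arg(t-t_0)|\le2\pi/3$, with $t_0$ large. There $q_1-q_2=O(|t|^{-1/2})$, and both coordinates of $\Sigma^{-1}\mathbf q$ have real part at least $|t|^{1/2}/C$. The integral in (16) is therefore $O(1/|t|)$. Moreover,
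$$\tfrac12\mathbf q^\top\Sigma^{-1}\mathbf q=\frac{q_1^2+q_2^2}{2(1+\theta)}+\frac{\theta(q_1-q_2)^2}{2(1-\theta^2)}=\frac{2t-\log t}{1+\theta}+O(1).$$
Let $a_\theta:=(1-\theta)/(1+\theta)$ and $\mu:=\theta_1/(1+\theta_1)$. It follows that $f(t):=e^{(1+a_\theta)t}P(t)$ is holomorphic and $O(|t|^{-\mu})$ on the sector.

*Laplace representation.* Let $\Gamma$ be the boundary of the sector, oriented upwards. For real $t>t_0$, Cauchy's formula and Fubini's theorem give
$$f(t)=\frac1{2\pi i}\int_\Gamma\frac{f(\zeta)}{t-\zeta}\,d\zeta=\int_0^\infty e^{-rt}g(r)\,dr,\qquad g(r):=\frac1{2\pi i}\int_\Gamma e^{r\zeta}f(\zeta)\,d\zeta,$$
with $|g(r)|\le Ce^{t_0r}r^{\mu-1}$. Hence $L=y_1+y_2$ and
$$G-L=-\int_0^\infty u^{a_\theta+r}g(r)\,dr.$$

The part $r\le\tau-a_\theta$ is a mixture on $[a,\tau]$ of bounded total variation. The rest is $O(u^\tau)$ for $t\ge t_0+1$. For $t<t_0+1$, the difference between $G-L$ and the mixture is bounded and $u^\tau$ is bounded below, so the same estimate holds. ∎
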